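# TWO-SIDED A POSTERIORI BOUNDS FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES AND THE BRACHISTOCHRONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how tightly $N$ evaluations of the operator can enclose the distance from a given point to the solution of a strongly monotone Lipschitz variational inequality with condition number $\kappa$. The procedures considered are deterministic, and our lower bounds need dimension at least $2N$. For potential operators, the best worst-case ratio of the upper to the lower bound lies between $\kappa/B_N$ and $\kappa/B_N+15$. Here $B_N\sim N^2/\pi$ is the value of a discrete brachistochrone problem. The upper estimate is given by an explicit measure which works for every closed convex set and uses $N$ projections. For general operators the best ratio is of order $1+\kappa/N$. For cocoercive ones it is asymptotic to $\kappa/N$ as $\kappa/N\to\infty$.

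2010 *Mathematics Subject Classifications.* 49J40, 65K15, 90C33, 90C60.

*Key words and Phrases.* Variational inequality, A posteriori bounds, Projection measure, Oracle complexity.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We consider the problem of finding $x_*\in C$ with

$$\langle F(x_*),y-x_*\rangle\ge0,\quad\forall y\in C.\tag{1}$$

Throughout the paper $F:H\to H$ satisfies, for all $x,y\in H$,

$$\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|^2,\qquad\|F(x)-F(y)\|\le L\|x-y\|,\tag{2}$$

where $0<\alpha<L$. Then $x_*$ exists and is unique. We put $\kappa=L/\alpha$, and call $F$ potential if $F=f'$ for some function $f$.

Refining a bound of Pang [12], Jaćimović and Krnić [5, Theorem 1] estimated the error $\|z-x_*\|$ of an arbitrary point $z$ from both sides by the projection measure $\|z-\Pi_C(z-\beta F(z))\|$. This costs one evaluation of $F$, but for $\beta=1/L$ the two estimates differ by the factor $(\sqrt\kappa+\sqrt{\kappa-1})^2\approx4\kappa$. For an ill-conditioned problem even the order of magnitude of the error remains unknown. How small can the factor be made with $N$ evaluations?

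Our main result concerns potential operators. If $\dim H\ge2N$, the infimum $K_N$ of the factors that deterministic procedures can guarantee satisfies

$$\frac{\kappa}{B_N}\le K_N\le\frac{\kappa}{B_N}+15,\qquad B_1=1,\quad B_2\approx2.868,\quad B_N\sim\frac{N^2}{\pi}.\tag{3}$$

The number $B_N$ is the largest horizontal distance that a bead, sliding from rest under gravity, covers in $N$ discrete time steps. Thus the coefficient of $\kappa$ is determined exactly for every $N$.

For symmetric linear systems, two-sided bounds that improve with each evaluation are obtained from quadrature formulas [4]. For nonlinear problems, the closest results known to us concern the approximation of $x_*$ itself. They are the optimal method of Taylor and Drori [14], its proximal version [15], and the matching lower bound [3]. These results give neither half of (3). The guarantee of the optimal method leads to the constant $4$ in place of $\pi$ (Remark 2). The lower bounds show that $x_*$ is hard to locate, which leaves open how well its distance from $z$ can be estimated. We have not found the latter question treated in the literature.

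## 1 Projection Measures with Several Evaluations

*An $N$-point measure is a deterministic procedure which knows $z$, $C$, $\alpha$ and $L$, evaluates $F$ at no more than $N$ successively chosen points of $H$, and returns a number $R\ge0$. It has ratio $K$ on a class of operators if*

$$R\le\|z-x_*\|\le KR\tag{4}$$

*for all $z$, all $C$ and all $F$ from this class.*

Methods for solving (1) generate such measures. By the triangle inequality,

$$\|\tilde x-x_*\|\le\rho\|z-x_*\|,\ \ \rho<1,\quad\text{implies (4) with}\quad R=\frac{\|z-\tilde x\|}{1+\rho},\quad K=\frac{1+\rho}{1-\rho}.\tag{5}$$

For lower bounds we take $C=H$, $z=0$ and use a resisting oracle [10]. Suppose that two operators $F^+,F^-$ of the class, with solutions $x_*^+,x_*^-\ne0$, are built from an arbitrary orthonormal system $e_1,\dots,e_N$ and have the following property.

**(H)** *If $k\le N$ and $x\perp e_k,\dots,e_N$, then $F^+(x)=F^-(x)$, and this value depends only on $x,e_1,\dots,e_k$.*

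Let $\dim H\ge2N$. When the measure names its $k$-th point $x_k$, choose $e_k$ orthogonal to $x_1,\dots,x_k,e_1,\dots,e_{k-1}$ and answer according to (H). For the resulting system the measure returns the same $R$ for both operators. Hence its ratio is at least $\|x_*^+\|/\|x_*^-\|$.

We first treat operators that need not be potential, for which classical methods suffice.

**Theorem 1.** *(i) On the class (2) there is an $N$-point measure with ratio $1+28\kappa/N$.*

*(ii) On the subclass of operators which are cocoercive with modulus $1/L$, that is*

$$\langle F(x)-F(y),x-y\rangle\ge L^{-1}\|F(x)-F(y)\|^2,\quad\forall x,y\in H,\tag{6}$$

*there is, for each $\varepsilon\in(0,1)$, an $N$-point measure with ratio $(1-\varepsilon)^{-2}\kappa/N+4\varepsilon^{-2}$.*

*(iii) If $\dim H\ge2N$, no $N$-point measure has ratio below $\kappa/N$, even on the subclass from (ii).*

**Proof.** (i) For $N=1$ we use [5]. For $N\ge2$ we make $M=\lfloor N/2\rfloor$ extragradient steps [8] from $z$:

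$$y=\Pi_C(x-\beta F(x)),\qquad x'=\Pi_C(x-\beta F(y)),\qquad\beta=1/(2L).$$

The two projection inequalities, with $\langle F(y),y-x_*\rangle\ge\alpha\|y-x_*\|^2$, give the standard estimate

$$\|x-x_*\|^2-\|x'-x_*\|^2\ge(1-\beta^2L^2)\|x-y\|^2+2\alpha\beta\|y-x_*\|^2\ge\frac{\|x-x_*\|^2}{\kappa+4/3}.$$

So (5) applies with $\rho=e^{-s}$, $s=M/(2\kappa+8/3)$, and $K\le1+2/s\le1+28\kappa/N$.

(ii) We may take $L=1$. Let $x_0=z$ and $x_{k+1}=\Pi_C(x_k-2(1-\varepsilon)F(x_k))$ for $k<N$. Put $\delta_k=\|x_k-x_*\|$, $d_k=\|x_{k+1}-x_k\|$ and $g_k=F(x_k)-F(x_*)$. The projection inequality and (1) give

$$\delta_k^2-\delta_{k+1}^2\ge d_k^2+4(1-\varepsilon)\big(\langle g_k,x_k-x_*\rangle-\|g_k\|d_k\big).$$

For $t\in(0,1]$ we have $\langle g_k,x_k-x_*\rangle\ge t\|g_k\|^2+(1-t)\delta_k^2/\kappa$. Therefore

$$\delta_k^2-\delta_{k+1}^2\ge\Big(1-\frac{1-\varepsilon}{t}\Big)d_k^2+\frac{4(1-\varepsilon)(1-t)}{\kappa}\delta_k^2.\tag{7}$$

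The case $t=1$ shows that $\delta_k$ is nonincreasing and that

$$R:=\max\Big\{\tfrac12\|x_N-z\|,\ \Big(\varepsilon\sum d_k^2\Big)^{1/2}\Big\}\le\delta_0.$$

Put $Q=(1-\varepsilon)^{-2}\kappa/N$. Summing (7) with $t=\varepsilon$ and using $\delta_0\le\delta_N+2R$, we get $4\delta_N^2/Q\le4R\delta_N+(4+\varepsilon^{-2})R^2$. Hence $\delta_N\le(Q+1+\varepsilon^{-2}/4)R$, and $\delta_0\le(Q+4\varepsilon^{-2})R$.

(iii) Let

$$S^\pm x=\sum_{k<N}\langle x,e_k\rangle e_{k+1}\pm\langle x,e_N\rangle e_1,\qquad F^\pm(x)=\frac{L+\alpha}{2}\,(x-qS^\pm x-e_1),\qquad q=\frac{\kappa-1}{\kappa+1}.$$

Since $\|S^\pm\|=1$, conditions (2) and (6) hold, and (H) is evident. The solutions are $x_*^\pm=(1\mp q^N)^{-1}\sum q^{k-1}e_k$. So the ratio is at least

$$\frac{1+q^N}{1-q^N}=\coth\big(N\operatorname{artanh}\kappa^{-1}\big)\ge\frac\kappa N.\qquad\square$$

**Remark 1.** By (iii), the two-sided bound of [5] is within a factor $4$ of the best one-point measure. Signed cyclic shifts are familiar from lower bounds for fixed point iterations [13].

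## 2 Brachistochrone and Projection Measures

From now on $\Delta s_k=s_k-s_{k-1}$, $\Delta(sy)_k=s_ky_k-s_{k-1}y_{k-1}$, and sums without limits run over $k=1,\dots,N$.

Let $B_N$ be the maximum of $b_N$ over all paths $P_k=(a_k,b_k)\in\mathbb R^2$ such that

$$P_0=0,\qquad|\Delta P_k|^2\le2a_k,\quad k=1,\dots,N.\tag{8}$$

If $a_k$ is read as depth, (8) is the energy law for a bead under unit gravity. The admissible paths form a compact convex set. Clearly $B_1=1$ and $B_N$ is nondecreasing. The choice $a_1=3/2$, $a_2=5/2$ gives $B_2\ge2+\sqrt3/2>2.8$.

We fix an optimal path and write $\Delta P_k=(\lambda_k,\mu_k)$.

**Theorem 2.** *The numbers $\lambda_k,\mu_k$ are positive, $\lambda_k^2+\mu_k^2=2a_k$, and*

$$\tau_k:=\frac{\lambda_k}{\mu_k}=\sum_{j\ge k}\frac1{\mu_j},\qquad\sum\lambda_k\tau_k=\sum\frac{\lambda_k}{\tau_k}=B_N,\tag{9}$$

$$\sum\sqrt{2a_k}\le\sqrt2B_N,\qquad\frac{b_k}{a_k}\le\frac{b_N}{a_N}\le\frac\pi2,\tag{10}$$

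$$\frac{N^2}{\pi}\le B_N\le\frac{(N+1)(N+1+\ln N)}{\pi}.\tag{11}$$

**Proof.** At the optimum $\mu_k=(2a_k-\lambda_k^2)^{1/2}$, and $\lambda=(\lambda_1,\dots,\lambda_N)$ maximizes the sum of these roots. The radicands are concave in $\lambda$ and are at least $1$ at $(1,\dots,1)$. If one of them vanished, replacing $\lambda$ by $(1-t)\lambda+t(1,\dots,1)$ would gain at least $\sqrt t$ and lose only $O(t)$. So all $\mu_k>0$.

Differentiation in $\lambda_k$ now gives the first relation in (9). In particular $\lambda_k>0$. Moreover,

$$\sum\lambda_k\tau_k=\sum\frac{a_k}{\mu_k}=\frac12\sum(\lambda_k\tau_k+\mu_k),$$

which proves the rest of (9). It also shows that $\sum2a_k/\mu_k=2B_N$, so the first inequality in (10) follows from the Cauchy–Schwarz inequality. Since $\tau_k$ decreases, $b_k/a_k$ increases.

Put $\tau_{N+1}=0$. From $2a_k=\mu_k^2(1+\tau_k^2)$ and $\tau_k-\tau_{k+1}=1/\mu_k$ we get

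$$\lambda_k(1+\tau_k^2)=2a_k\tau_k(\tau_k-\tau_{k+1})\ge a_k(\tau_k^2-\tau_{k+1}^2).$$

Thus $a_k(1+\tau_{k+1}^2)$ is nondecreasing in $k$, and it is at most $a_N$. Writing $\tau_k=\tan\phi_k$, we obtain

$$\begin{aligned}\mu_k=\frac{2a_k(\tau_k-\tau_{k+1})}{1+\tau_k^2}&\le2a_N\sin(\phi_k-\phi_{k+1})\cos\phi_k\cos\phi_{k+1}\\&\le a_N\big(\phi_k-\phi_{k+1}+\tfrac12\sin2\phi_k-\tfrac12\sin2\phi_{k+1}\big).\end{aligned}$$

Hence $b_N\le a_N(\phi_1+\frac12\sin2\phi_1)\le\pi a_N/2$.

To prove (11), let $\omega=\pi/N$ and consider the cycloid

$$(a(t),b(t))=\omega^{-2}(1-\cos\omega t,\ \omega t-\sin\omega t).$$

Its speed $\sqrt{2a(t)}$ increases on $[0,N]$. So its points at integer times satisfy (8), and $b(N)=N^2/\pi$.

For the other inequality, take $s_1>\dots>s_{N+1}=0$ and $g_k=s_k-s_{k+1}$. Since $2\mu_k\le g_k^{-1}+g_k(2a_k-\lambda_k^2)$,

$$2B_N\le\sum\big(g_k^{-1}+2s_k\lambda_k-g_k\lambda_k^2\big)\le\sum\frac{1+s_k^2}{g_k}.$$

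For $s_k=\cot k\delta$ and $\delta=\pi/(2N+2)$, the $k$-th term is $\cot\delta+\cot k\delta\le(1+1/k)/\delta$. This gives (11). □

We now construct the measure for $N\ge2$. The depths $a_k$ will be the weights in the lower estimate of the error, and the horizontal coordinates $b_k$ will be the weights in the upper estimate.

Increasing $L$ if necessary, we assume $K_0:=\kappa/B_N\ge5$. After a translation and division of $F$ by $\alpha$, we have $z=0$, $\alpha=1$, $L=\kappa$. Put

$$\eta=\frac1\kappa,\quad\theta=\frac1{K_0+10},\quad\varepsilon_0=\frac{\theta}{B_N},\quad\varepsilon=\Big(1+\frac72\eta\Big)\varepsilon_0,\quad A_k=a_k+\theta b_k.$$

Start from $m_{N+1}=0\in\mathbb R^2$ and $t_{N+1}=1$. For $k=N,\dots,1$ define $Y_k,D_k,m_k\in\mathbb R^2$ and numbers $\chi_k,c_k,t_k$ by

$$Y_k=\sum_{j>k}D_j,\qquad D_k=\Delta P_k+\frac{\chi_k}{A_N}P_N,\qquad\chi_k=\varepsilon D_k\cdot Y_k+\eta A_k,\tag{12}$$

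$$c_k=\frac{\eta A_k}{t_{k+1}},\qquad m_k=\frac{\varepsilon D_k+c_km_{k+1}}{\Delta A_k+c_k},\qquad t_k=\frac{2\eta A_k+c_k\,m_{k+1}\cdot D_k}{\Delta A_k+c_k}.\tag{13}$$

These coefficients depend only on $N$ and $\kappa$. We check below that they are well defined.

For $d\in\mathbb R^2$, $w\in H$ and $Z=(Z^a,Z^b)\in H\times H$, we write $dw=(d^1w,d^2w)$ and $d\cdot Z=d^1Z^a+d^2Z^b$. With $y_0=0$ and $Z_0=0$, compute for $k=1,\dots,N$

$$\begin{aligned}
&x_k=\frac{A_{k-1}y_{k-1}+\varepsilon D_k\cdot Z_{k-1}}{(1-\eta)A_k},\qquad\hat w_k=F(x_k)-x_k,\qquad\hat y_k=x_k-\eta F(x_k),\\
&u_k=\Pi_C(m_k\cdot Z_{k-1}-t_k\hat w_k),\qquad w_k=(m_k\cdot Z_{k-1}-u_k)/t_k,\\
&n_k=w_k-\hat w_k,\qquad y_k=\hat y_k-\eta n_k,\qquad Z_k=Z_{k-1}-D_kw_k.
\end{aligned}\tag{14}$$

For a sequence of weights $s\in\{a,b,A\}$, let $M_sw=s_N^{-1}\sum\Delta s_k\,w_k$ be the weighted mean, and similarly for other sequences. For $s\in\{a,b\}$ put $\xi_s=M_Aw-M_sw$ and

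$$T_s=\sum\big(\langle\hat w_k,\Delta(s\hat y)_k\rangle+\Delta s_k\langle n_k,u_k\rangle\big)+\eta s_N\Big(\langle n_N,u_N\rangle+\tfrac14\|\xi_s+n_N+M_sn\|^2\Big).$$

The measure is defined by

$$R^2=2\varepsilon_0\theta\,T_b+\varepsilon_0^2\|Z_N^b\|^2.\tag{15}$$

**Theorem 3.** *Let $F$ be a potential operator satisfying (2), let $C$ be any nonempty closed convex set, and let $z\in H$.*

*(i) For $\beta=2/(L+\alpha)$, the number $R=\frac{\kappa+1}{2\kappa}\|z-\Pi_C(z-\beta F(z))\|$ satisfies (4) with $K=\kappa$.*

*(ii) For $N\ge2$, the right-hand side of (15) is nonnegative, and*

$$R\le\|z-x_*\|\le\Big(\max\Big\{\frac{\kappa}{B_N},5\Big\}+10\Big)R.$$

*The computation of $R$ takes $N$ evaluations of $F$ and $N$ projections onto $C$.*

**Proof.** For a potential operator, $I-\beta F$ is a contraction with modulus $(\kappa-1)/(\kappa+1)$ (see [11, Theorem 2.1.12]). So (i) follows from (5). We prove (ii) in five steps.

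*Step 1. The coefficients.* We show that (12) determines vectors $D_k$ with nonnegative components, and that

$$\varepsilon|D_k|^2\le2\eta A_k.\tag{16}$$

Put $\rho=\sqrt{\varepsilon/\eta}$, $v_k=\sqrt{2A_k}/\rho$, $V=\sum v_k$ and $\nu=\varepsilon|P_N|/A_N$. Then (16) means $|D_k|\le v_k$. By (10), $A_k/a_k\le A_N/a_N$ and $|P_N|^2\le\frac72a_N^2$. Hence

$$\nu V\le\rho\eta\,\frac{|P_N|}{\sqrt{a_NA_N}}\,\sqrt2B_N\le\frac{\sqrt7\rho}{K_0}.$$

Since $B_N>2.8$, we have $\rho^2\le(K_0+5/4)/(K_0+10)$. For $K_0\ge5$,

$$\Big(K_0+\frac54\Big)\Big(1+\frac{\sqrt7}{K_0}\Big)^2=K_0+\frac54+2\sqrt7+\frac{14+5\sqrt7}{2K_0}+\frac{35}{4K_0^2}<K_0+10.$$

Consequently $\rho+\nu V\le1$.

Suppose the claim holds for indices $j>k$. Then $|Y_k|\le V-v_k$, so $1-\nu|Y_k|\ge\rho+\nu v_k>0$. Therefore (12) has the unique solution

$$\chi_k=\frac{\varepsilon\Delta P_k\cdot Y_k+\eta A_k}{1-\varepsilon P_N\cdot Y_k/A_N}>0.$$

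From $|\Delta P_k|\le\rho v_k$ and $\eta A_k=\varepsilon v_k^2/2$ we get $(1-\nu|Y_k|)|D_k|\le(\rho+\nu v_k/2)v_k$. Thus $|D_k|\le v_k$, and the claim follows by backward induction.

By (13), the vectors $m_k$ have nonnegative components, and $t_k\ge2\eta A_k/(\Delta A_k+c_k)>0$. With $c_0=0$ this gives

$$0\le c_{k-1}\le\Delta A_k+c_k.\tag{17}$$

*Step 2. Relations between the iterates.* By the definition of $u_k$,

$$\langle n_k,u-u_k\rangle\le0,\quad\forall u\in C.\tag{18}$$

Since $y_k=(1-\eta)x_k-\eta w_k$, we have

$$\Delta(Ay)_k=\varepsilon D_k\cdot Z_{k-1}-\eta A_kw_k.\tag{19}$$

Summation gives $A_Ny_N=-\sum\chi_kw_k$. As $Z_N=-\sum D_kw_k$, it follows from (12) that

$$Z_N^s=s_N(y_N-M_sw),\qquad s\in\{a,b\}.\tag{20}$$

Put $w_{N+1}=u_{N+1}=0$, so that $u_k=m_k\cdot Z_{k-1}-t_kw_k$ for all $k\le N+1$. By (13) and (19),

$$\Delta(Ay)_k-\eta A_k(w_k-w_{k+1})=(\Delta A_k+c_k)u_k-c_ku_{k+1},\tag{21}$$

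because both sides equal $\varepsilon D_k\cdot Z_{k-1}-2\eta A_kw_k+\eta A_kw_{k+1}$. Summing (21), we obtain

$$A_N(y_N-\eta M_Aw)=\sum(\Delta A_k+c_k-c_{k-1})u_k.$$

The coefficients on the right are nonnegative by (17), and their sum is $A_N+c_N=(1+\eta)A_N$. Hence

$$\bar u:=\frac{y_N-\eta M_Aw}{1+\eta}\in C.\tag{22}$$

*Step 3. One inequality for each sequence of weights.* Put $w(x)=F(x)-x$ and $y(x)=x-\eta F(x)$. The function $\varphi=f-\frac12\|\cdot\|^2$ is convex, and its gradient $w$ is $(\kappa-1)$-Lipschitz. So, by [11, Theorem 2.1.5],

$$\varphi(x')\ge\varphi(x)+\langle w(x),x'-x\rangle+\frac{\|w(x')-w(x)\|^2}{2(\kappa-1)}.$$

In terms of $h=(1-\eta)\varphi-\frac\eta2\|w\|^2$, this reads $h(x')\ge h(x)+\langle w(x),y(x')-y(x)\rangle$.

Let $\psi_k=h(x_k)-h(x_*)-\langle w(x_*),\hat y_k-y(x_*)\rangle$. Then

$$0\le\psi_k\le\langle\hat w_k-w(x_*),\hat y_k-y(x_*)\rangle,\qquad\psi_k-\psi_{k-1}\le\langle\hat w_k-w(x_*),\hat y_k-\hat y_{k-1}\rangle\quad(k\ge2).$$

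Fix $s\in\{a,b\}$, multiply these inequalities by $\Delta s_k$ and $s_{k-1}$ respectively, and add them. With $n_*=-F(x_*)$ we have $w(x_*)=-x_*-n_*$ and $y(x_*)=x_*+\eta n_*$. The result is

$$\begin{aligned}0\le s_N\psi_N\le{}&\sum\langle\hat w_k,\Delta(s\hat y)_k\rangle+s_N\big(\langle x_*,\hat y_N-M_s\hat w\rangle-\|x_*\|^2\big)\\&+s_N\big(\langle n_*,\hat y_N-\eta M_s\hat w-(1+\eta)x_*\rangle-\eta\|n_*\|^2\big).\end{aligned}\tag{23}$$

By (20) and (22),

$$\hat y_N-M_s\hat w=\frac{Z_N^s}{s_N}+\eta n_N+M_sn,\qquad\hat y_N-\eta M_s\hat w=(1+\eta)\bar u+\eta(\xi_s+n_N+M_sn).$$

By (18), $\langle n_k,x_*\rangle\le\langle n_k,u_k\rangle$. By (1), $\langle n_*,\bar u-x_*\rangle\le0$, so the last bracket in (23) is at most $\frac\eta4\|\xi_s+n_N+M_sn\|^2$. Thus (23) implies

$$s_N\|x_*\|^2-\langle x_*,Z_N^s\rangle\le T_s,\qquad s\in\{a,b\}.\tag{24}$$

*Step 4. The link between the two inequalities.* We claim that

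$$T_a+\theta T_b\le-\frac{\varepsilon_0}{2}\|Z_N\|^2.\tag{25}$$

Substitute $\hat w_k=w_k-n_k$ and $\hat y_k=y_k+\eta n_k$ in $T_s$. Summation by parts gives $\sum\langle w_k,\Delta(An)_k\rangle=\sum A_k\langle n_k,w_k-w_{k+1}\rangle$. Using (21) and $c_N=\eta A_N$, we arrive at

$$T_a+\theta T_b=\sum\langle w_k,\Delta(Ay)_k\rangle+\sum_{k<N}c_k\langle n_k,u_{k+1}-u_k\rangle+\eta(Q_a+\theta Q_b),\tag{26}$$

where

$$Q_s=\frac{s_N}{4}\|\xi_s+n_N+M_sn\|^2-\sum\langle n_k,\Delta(sn)_k\rangle.$$

By (16) and (19), $\langle w_k,\Delta(Ay)_k\rangle\le\frac\varepsilon2(\|Z_{k-1}\|^2-\|Z_k\|^2)$. So the first sum in (26) is at most $-\frac\varepsilon2\|Z_N\|^2$. The second sum is nonpositive by (18).

For the last term, note that

$$\sum\langle n_k,\Delta(sn)_k\rangle\ge\frac{s_N}{2}\|n_N\|^2+\frac12\sum\Delta s_k\|n_k\|^2\ge\frac{s_N}{2}\big(\|n_N\|^2+\|M_sn\|^2\big).$$

Hence $Q_s\le\frac{s_N}{2}(\|\xi_s+n_N\|^2-\|n_N\|^2)$. Since $a_N\xi_a+\theta b_N\xi_b=0$, relations (20) and (10) give

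$$\begin{aligned}Q_a+\theta Q_b&\le\frac{a_N\|\xi_a\|^2+\theta b_N\|\xi_b\|^2}{2}=\frac{\theta a_Nb_N}{2A_N}\Big\|\frac{Z_N^a}{a_N}-\frac{Z_N^b}{b_N}\Big\|^2\\&\le\frac{\varepsilon_0}{2}\Big(1+\frac{b_N^2}{a_N^2}\Big)\|Z_N\|^2\le\frac74\varepsilon_0\|Z_N\|^2.\end{aligned}$$

By the choice of $\varepsilon$, this proves (25).

*Step 5. Conclusion.* From (15), (24) with $s=b$, and $\varepsilon_0b_N=\theta$,

$$R^2\ge\theta^2\|x_*\|^2+\|\theta x_*-\varepsilon_0Z_N^b\|^2\ge\theta^2\|x_*\|^2.$$

From (15), (25) and (24) with $s=a$,

$$R^2\le-2\varepsilon_0T_a-\varepsilon_0^2\|Z_N^a\|^2\le2\varepsilon_0\langle x_*,Z_N^a\rangle-\varepsilon_0^2\|Z_N^a\|^2\le\|x_*\|^2.$$

Since $z=0$ and $1/\theta=K_0+10$, the proof is complete. □

**Remark 2.** Let us compare (15) with the measure (5) generated by the best method for finding $x_*$. For $C=H$ and large dimension, the smallest $\rho$ attainable with $N$ evaluations is $(1+\eta\Gamma_N)^{-1/2}$, where (see [3], [14])

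$$\Gamma_0=0,\qquad\Gamma_{k+1}=\frac{(1+\eta)\Gamma_k+2+2\sqrt{(1+\Gamma_k)(1+\eta\Gamma_k)}}{(1-\eta)^2}.$$

As $\kappa\to\infty$, the numbers $\Gamma_k/4$ tend to the increasing solution of $(\Delta B'_k)^2=B'_k$, $B'_0=0$. So for fixed $N$ the ratio in (5) is asymptotic to $\kappa/B'_N$, and $B'_N\sim N^2/4$.

The points $(B'_k,B'_k)$ form the path in (8) along a straight line inclined at $45^\circ$. By (9) a straight path is not optimal for $N\ge2$, so $B'_N<B_N$. The vertical fall in (8) gives the weights of the optimized gradient method [7].

**Remark 3.** The weighted summation leading to (23) is a known device in the analysis of gradient methods (see, for example, [9]). Earlier transfers of optimized methods to constrained and composite problems can be found in [1], [6] and [15]. The new element here is the use of two sequences of weights, coupled through a planar path.

## 3 Lower Bounds for Potential Operators

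We now show that no measure has a better coefficient of $\kappa$, whatever computations it makes with the set $C$ and the observed values. Chains of affine functions appear in the lower bounds of [2] and [3]. Ours is built from the slopes of the brachistochrone, and it has two completions whose solutions lie at very different distances from $z$.

**Theorem 4.** *If $\dim H\ge2N$, then no $N$-point measure has ratio below $\kappa/B_N$ on the class of potential operators satisfying (2). This is already the case for $C=H$.*

**Proof.** We take $z=0$, $\alpha=1$ and $\eta=1/\kappa$. Every ratio is at least $1$, so we may assume $\kappa>B_N$. By (9) and the Cauchy–Schwarz inequality, $\sum\lambda_k\le B_N$. Hence $r_k:=\eta\lambda_k\in(0,1)$. Put

$$q_k=\prod_{j<k}(1-r_j),\qquad E_k=q_k\tau_k,\qquad\gamma_k=\sqrt{E_k/r_k},\qquad p_k=r_k\gamma_k,$$

and $E_{N+1}=0$. Then $0<p_k<\gamma_k$ and $\gamma_kp_k=E_k$.

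By (9), $\tau_{k+1}=\tau_k(1-1/\lambda_k)$, so $E_{k+1}=E_k(1-r_k)(1-\eta/r_k)$. Equivalently, $E_k-E_{k+1}=p_k^2+\eta\gamma_k(\gamma_k-p_k)$. Therefore

$$\gamma_kp_k=\sum_{j\ge k}p_j^2+\sigma_k,\qquad\text{where}\quad\sigma_k=\eta\sum_{j\ge k}\gamma_j(\gamma_j-p_j),\quad\sigma_{N+1}=0.\tag{27}$$

Given an orthonormal system $e_1,\dots,e_N$, let

$$p=\sum p_ke_k,\qquad g_k=-\sum_{j<k}p_je_j-\gamma_ke_k\quad(k\le N),\qquad g_{N+1}=-p,$$

$$\ell_k(y)=\sigma_k+\langle g_k,y\rangle,\qquad h_m=\max_{k\le m}\ell_k\quad(1\le m\le N+1).$$

For each $x$ there is a unique pair $(y,w)$ with

$$w\in\partial h_m(y),\qquad y+\eta w=(1-\eta)x.\tag{28}$$

We define $F_m(x)=x+w$. The vector $w$ is the gradient, at $(1-\eta)x$, of the Moreau envelope of $h_m$ with parameter $\eta$. So $x\mapsto w$ is the gradient of a convex function and is $(\kappa-1)$-Lipschitz. Thus $F_m$ is potential and satisfies (2). Moreover, $F_m(x)=0$ exactly when $-x\in\partial h_m(x)$.

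We check (H) for $F^+=F_N$ and $F^-=F_{N+1}$. Let $x\perp e_k,\dots,e_N$, and let $(y,w)$ solve (28) with $m=k$. Then $w$ is a convex combination of $g_1,\dots,g_k$. Hence $y\perp e_j$ for $j>k$, and $\langle y,e_k\rangle\le\eta\gamma_k$. For $j>k$ we obtain

$$\ell_k(y)-\ell_j(y)=\sigma_k-\sigma_j-(\gamma_k-p_k)\langle y,e_k\rangle\ge\sigma_k-\sigma_{k+1}-\eta\gamma_k(\gamma_k-p_k)=0.$$

So for every $m\ge k$ we have $h_m\ge h_k$ and $h_m(y)=h_k(y)$. It follows that $w\in\partial h_m(y)$ and $F_m(x)=F_k(x)$, which proves (H).

It remains to compare the two solutions. By (27), $\ell_k(p)=-\|p\|^2$ for all $k\le N+1$. Hence $-p\in\partial h_{N+1}(p)$, that is $x_*^-=p$. By (9) and $q_k\le1$,

$$\|x_*^-\|^2=\sum r_kE_k\le\eta\sum\lambda_k\tau_k=\eta B_N.$$

Next, let $d=\sum(q_k/\gamma_k)e_k$. For $k\le N$,

$$-\langle g_k,d\rangle=\sum_{j<k}r_jq_j+q_k=1.$$

Since $-x_*^+$ is a convex combination of $g_1,\dots,g_N$, we get $\langle x_*^+,d\rangle=1$. On the other hand,

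$$\|d\|^2=\sum\frac{q_kr_k}{\tau_k}\le\eta\sum\frac{\lambda_k}{\tau_k}=\eta B_N.$$

Thus $\|x_*^+\|^2\ge1/(\eta B_N)$, and $\|x_*^+\|/\|x_*^-\|\ge\kappa/B_N$. □

**Remark 4.** Theorem 4 remains true if the measure also receives the values of the potential. Indeed, a potential of $F_m$ is $\frac12\|x\|^2+(1-\eta)^{-1}\big(h_m(y)+\frac\eta2\|w\|^2\big)$, and the proof of (H) applies to it as well.

**Remark 5.** Theorems 2–4 give (3). They also give the cost of a prescribed ratio $K$ in infinite-dimensional $H$. When both $K$ and $\kappa/K$ tend to infinity, the least number of evaluations is

$$(1+o(1))\sqrt{\pi\kappa/K}$$

for potential operators satisfying (2). By Theorem 1, it is $(1+o(1))\kappa/K$ for operators satisfying (2) and (6).

**Remark 6.** We have not optimized the additive constant in (3), and (3) does not describe how $K_N$ approaches $1$ when $N\gg\sqrt\kappa$. For the whole class (2), Theorem 1 gives the order of the best ratio, but its exact coefficient remains open.
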